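\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfo}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathsf{Cost}}
\newcommand{\regret}{\mathsf{Regret}}
\newcommand{\excess}{\mathsf{Excess}}
\newcommand{\price}{\mathsf{price}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
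\newcommand{\lcp}{\mathrm{lcp}}
\newcommand{\Alg}{\cA_{\mathsf{Probe}}}
\newcommand{\Probe}{\textup{\texttt{Probe}}}
\newcommand{\Explore}{\textup{\texttt{Explore}}}
\newcommand{\Vote}{\textup{\texttt{Vote}}}
\newcommand{\Certify}{\textup{\texttt{Certify}}}
\SetKwProg{proc}{Procedure}{:}{}

\title{Tight Regret Bounds for Local Search in Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stochastic combinatorial bandit problem, a learner picks one of a very large number of solutions in each of $T$ periods and sees only the random cost of that solution.
Benad\`e, Das and Lavastida recently showed that offline local search guarantees carry over to this setting.
They assume that every solution costing more than $\gamma$ times the optimum has, among at most $M$ neighbors, one that lowers its cost by an $\eta$ fraction.
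For costs in $[0,1]$ they obtain $\gamma$-regret $O(M\eta^{-4}\log^2T\,\log(MT))$.
We show that the minimax $\gamma$-regret under the same assumption is
\[
\Theta\!\left(\frac{M}{\eta^3}\log\Big(1+\frac{\eta^3T}{M}\Big)\right)
\]
for all $T\ge1$, $M\ge3$, $\eta\le1/2$ and $\gamma\ge1$, with absolute constants.
The upper bound saves a factor of order at least $\eta^{-1}\log T\log(MT)$, and the lower bound applies even to algorithms that do not move locally.
When the optimal cost is bounded away from zero, the coefficient of $\log T$ falls to $M/\eta$, which is also best possible.
As consequences we sharpen the local search guarantees for completion time scheduling, minimum cost matroid bases and uncertain $k$-median clustering.
\end{abstract}

\section{Introduction}\label{sec:intro}

A bandit learner pays for everything it learns.
In each of $T$ periods it selects an action, incurs a random cost, and is told nothing about the actions it passed over~\cite{LR85,ACF02}.
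Its \emph{regret} is the amount by which its total expected cost exceeds that of the best single action.
When the actions are schedules, spanning trees or sets of cluster centers, there are far too many to try each one, and finding the best may be NP-hard even if all expected costs are known.
It is then natural to start from an offline $\gamma$-approximation algorithm and to measure \emph{$\gamma$-regret}, for which the benchmark is $\gamma$ times the optimal cost.
Conversions of this kind are known for approximate linear optimization~\cite{KKL09}, for greedy algorithms~\cite{NGWSB23} and for algorithms that tolerate errors in their value queries~\cite{NNZAQ23}.
With bandit feedback, their guarantees grow roughly as $T^{2/3}$.

Benad\`e, Das and Lavastida~\cite{BDL26} added local search to this list.
Each solution $x$ has a set $\cN(x)$ of at most $M$ neighbors, and the offline algorithm keeps moving as long as some neighbor costs at most $\beta$ times as much as the current solution.
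The problem admits \emph{$(\beta,\gamma)$-improving moves} if such a neighbor exists whenever $x$ is not a $\gamma$-approximation.
Write $\eta=1-\beta$, and let $C_{\max}$ bound the cost of a period.
For $\eta\le 1/2$, the main theorem of~\cite{BDL26} gives $\gamma$-regret
\begin{equation}\label{eq:old}
O\!\left(\frac{MC_{\max}}{\eta^4}\,\log^2T\,(\log T+\log M)\right)
\end{equation}
for sufficiently large $T$.
To our knowledge this is the best bound available under this assumption, and no lower bound accompanies it.
We therefore ask:
\begin{quote}
\emph{How much regret does it take to run local search with bandit feedback? Which of the factors in \eqref{eq:old} are unavoidable?}
\end{quote}

\subsection{Our Approach and Results}\label{sec:contrib}

We answer both questions up to an absolute constant.

\begin{theorem}[Informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower}]
On every problem with $(1-\eta,\gamma)$-improving moves, a randomized local search algorithm has $\gamma$-regret
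\[
O\!\left(\frac{MC_{\max}}{\eta^3}\log\Big(1+\frac{\eta^3T}{M}\Big)\right).
\]
For every $T\ge1$, $M\ge3$, $\eta\le1/2$ and $\gamma\ge1$, no algorithm improves on this in the worst case by more than a constant factor.
\end{theorem}

The analysis separates the regret of reaching a local optimum from the regret of confirming it.
If the search starts at $x_1$ and the optimal expected cost is $\opt$, the same algorithm has $\gamma$-regret
\[
O\!\left(\frac{MC_{\max}}{\eta^3}\log\Big(1+\frac{\cost(x_1)}{\opt}\Big)+\frac{MC_{\max}}{\eta}\log(1+T)\right),
\]
and we show that both kinds of term are necessary.
These upper bounds hold even if periods that beat the benchmark earn no credit.
We also show that $\eta$ need not be known if one accepts a slightly larger approximation factor (Corollary~\ref{cor:unknown}).

The bound \eqref{eq:old} is a product of three quantities: $O(\eta^{-1}\log T)$ phases, $O(\eta^{-1}\log T)$ cost thresholds against which neighbors are tested in each phase, and regret $O(MC_{\max}\eta^{-2}\log(MT))$ for each round of high-confidence tests.
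Our algorithm differs in three ways.

First, we measure a solution by how long it takes to accumulate about one unit of cost.
The logarithm of this waiting time reveals the logarithm of the expected cost, up to additive noise whose law is the same for all solutions.
Each measurement has constant expected cost, so no sequence of thresholds is needed.

Second, individual moves are allowed to be wrong.
Improving moves are available from wherever a mistake leads, so it is enough that the log-cost decreases in expectation.
This removes the union bounds over neighbors and over periods.

Third, only the decision to stop is made with high confidence.
The difficulty is that a stopping test may run for a long time on a borderline solution and then reject it, and this may happen in many phases.
We use a test whose threshold becomes more lenient as it proceeds.
Its expected length is a constant plus a term proportional to its acceptance probability, so the long runs are paid for only once.

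For the lower bound we hide a root-to-leaf path in a tree.
An algorithm may jump deep into the tree and try to learn about many levels at once.
We show that each level nevertheless costs $\Omega(M/\eta^2)$, and that these costs arise in disjoint parts of the tree.

We then revisit the three applications in~\cite{BDL26}.

\paragraph{Completion Time Scheduling:}
For $n$ jobs on one machine, the $(1+\epsilon)$-regret bound $O(n^{12}\epsilon^{-4}\log^3T)$ becomes $O(n^7\epsilon^{-3}\log^4n+n^5\epsilon^{-1}\log n\log T)$.
Part of the gain comes from a sharper analysis of job swaps.

\paragraph{Matroid Bases:}
For a matroid of rank $r$ on $n$ elements, the $(1+\epsilon)$-regret bound $O(nr^6\epsilon^{-4}\log^3T)$ becomes $O(nr^5\epsilon^{-3}\log T)$.

\paragraph{Uncertain $k$-Median:}
For $n$ random points and $m$ candidate centers, we obtain $\frac{5}{1-\epsilon}$-regret $O(nmk^4\epsilon^{-3}\log T)$.
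At $\epsilon=1/n$ this is $O(n^4mk^4\log T)$, in place of $O(n^9m^2\log^3T)$.

\subsection{Additional Related Work}\label{sec:related}

The model, the improving-moves condition and the three applications are all due to~\cite{BDL26}, which is the closest prior work.
More recently, Quinn and Aggarwal~\cite{QA26} gave an offline-to-online framework for adversarial reward maximization.
It achieves $O(T^{2/3})$ regret at the factor of a suitable linearization and bounded regret at every smaller factor.
Their assumptions are different from ours, and our lower bound shows that for cost minimization with improving moves the worst-case regret is unbounded for every $\gamma$.

\paragraph{Bandits and Noisy Search on Graphs:}
For $\gamma=1$, the improving-moves condition is a quantitative form of graph unimodality~\cite{YM11,CP14}.
Combes and Prouti\`ere~\cite{CP14} show that on a fixed unimodal instance the asymptotic coefficient of $\log T$ is determined by the neighbors of the optimum.
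Our term $M\eta^{-1}\log T$ is the counterpart of their result, but the minimax rate is governed by the descent that comes before.
Nguyen et al.~\cite{NSARK19} descend on a graph by running best-arm identification in each neighborhood, and they bound sample complexity rather than regret.
Hidden paths have been used in lower bounds for noiseless local search since Aldous~\cite{Ald83}.

\paragraph{Small-Loss Bounds:}
Regret against $(1+\epsilon)$ times the optimum is closely tied to small-loss bounds; see Lykouris, Sridharan and Tardos~\cite{LST18}.
For unstructured bandits these bounds scale with the number of actions.
For linear costs they scale with the dimension~\cite{IHSY20}.
We assume no linear structure, and our bounds do not depend on the number of solutions.

\paragraph{Sources of Our Tools:}
Sampling until the accumulated value reaches a threshold is a classical way to obtain relative error guarantees~\cite{DKLR00}.
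The step that turns a geometric waiting time into an exponential one, so that the error no longer depends on the mean, is due to Huber~\cite{Hub17}.
Inside a neighborhood we use an index whose bonus is inversely proportional to the number of samples, as in~\cite{CK15,SZZ22}.
Our analysis of it follows that of MOSS~\cite{AB09} as presented in~\cite[Chapter~9]{LS20}, and returning a randomly chosen past play is a standard device~\cite{BMS09}.
The second of our two lower bound constructions adapts the known-gap argument of Bubeck, Perchet and Rigollet~\cite{BPR13}.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes the model and lists the standard inequalities we use.
Section~\ref{sec:algorithm} presents and analyzes the algorithm, and Section~\ref{sec:lower} proves that it is optimal.
The applications are in Section~\ref{sec:applications}, and Section~\ref{sec:discussion} closes with limitations and open questions.

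\section{Preliminaries}\label{sec:prelim}

We work in the model of~\cite{BDL26}.
An instance has a finite set $\cX$ of solutions and a neighborhood map $\cN:\cX\to2^{\cX}$ with $|\cN(x)|\le M$ for all $x$, where $M\ge1$.
In period $t$ the algorithm chooses $X_t\in\cX$, using its past observations and its own random bits.
It then observes only $\cost(X_t,Z_t)\in[0,C_{\max}]$, where $Z_1,Z_2,\dots$ are independent draws from an unknown distribution $\cD$.
Let $\cost(x)=\E_{Z\sim\cD}[\cost(x,Z)]$ and $\opt=\min_x\cost(x)$.
We write $\cN[x]=\cN(x)\cup\{x\}$ and $u^+=\max\{u,0\}$.
Logarithms are natural, and asymptotic notation hides only absolute constants.

\begin{definition}[Regret and excess]
For $\gamma\ge1$, the $\gamma$-regret and the $\gamma$-excess of an algorithm $\cA$ are
\begin{align*}
\regret_\gamma(\cA,\cD,T)&=\E\sum_{t=1}^T\big(\cost(X_t)-\gamma\,\opt\big),\\
\excess_\gamma(\cA,\cD,T)&=\E\sum_{t=1}^T\big(\cost(X_t)-\gamma\,\opt\big)^+.
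\end{align*}
\end{definition}

The regret never exceeds the excess.
Our main upper bound is for the excess, and our lower bounds are for the regret.

\begin{definition}[Improving moves~\cite{BDL26}]\label{def:moves}
An instance admits $(\beta,\gamma)$-improving moves if every $x$ with $\cost(x)>\gamma\,\opt$ has a neighbor $y\in\cN(x)$ with $\cost(y)\le\beta\,\cost(x)$.
\end{definition}

The condition is preserved when $\beta$ increases, so we assume throughout that $\eta:=1-\beta\in(0,1/2]$.

We use the following textbook inequalities; see~\cite[Chapters~3, 5 and~14]{LS20}.

\begin{theorem}\label{thm:standard}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \textup{(Hoeffding)} If $\bar U$ is the average of $n$ independent $[0,1]$-valued variables of mean $\nu$, then for $u\ge0$ both $\Pr[\bar U\ge\nu+u]$ and $\Pr[\bar U\le\nu-u]$ are at most $e^{-2nu^2}$.
\item \textup{(Ville)} A nonnegative supermartingale that starts at $1$ ever reaches $u>0$ with probability at most $1/u$.
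\item \textup{(Pinsker; Bretagnolle--Huber)} For probability measures $P,P'$ and any event $\cE$,
\[
|P(\cE)-P'(\cE)|\le\sqrt{\KL(P\|P')/2}
\qquad\text{and}\qquad
P(\cE)+P'(\neg\cE)\ge\tfrac12e^{-\KL(P\|P')}.
\]
\end{enumerate}
\end{theorem}

\section{Bandit Local Search with Optimal Regret}\label{sec:algorithm}

The method is given in Algorithms~\ref{alg:main}--\ref{alg:certify}.
It interacts with the environment through \emph{probes}.
A probe of $y$ plays $y$ until a coin, whose bias is set by the observed cost, shows heads.
A small constant $\rho$ is added to the bias so that probes terminate even on solutions of zero cost.
All later decisions are based on the values that the probes return.

In phase $\ell$ the algorithm holds a solution $x_\ell$ and asks \Certify{} whether it is an approximate local optimum.
If \Certify{} accepts, the algorithm commits to $x_\ell$.
Otherwise it moves to the solution returned by \Explore{}, which runs a short bandit algorithm on $\cN[x_\ell]$.
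The move is made without checking that it is an improvement.

The subroutine \Certify{} is built from \emph{votes}.
A vote estimates the best improvement available from $x$ with constant confidence, and it equals $1$ when that improvement looks small.
Votes are collected in stages of growing size, and the fraction of ones required to continue decreases from $3/4$ toward $1/2$.
Every call to a subroutine uses fresh probes and fresh random bits.
Execution is cut off, wherever it happens to be, at the end of period $T$.

\begin{algorithm}[t]
\caption{Local Search by Probing\label{alg:main}}
\DontPrintSemicolon
\KwData{Neighborhood map $\cN$, bounds $M$ and $C_{\max}$, horizon $T$, parameter $\eta$, any $x_1\in\cX$}
$\rho\gets\min\{1,M/(\eta^3T)\}$, \quad $a\gets\lceil5000/\eta\rceil$, \quad $\Lambda\gets\log(1+\eta^2T/M)$\;
$J\gets$ the least positive integer with $8^J\ge\Lambda$\;
\For{\textup{phase} $\ell=1,2,\dots$}{
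  \eIf{$\Certify(x_\ell)$ \textup{accepts}}{
    Commit to $x_\ell$, that is, play it in all remaining periods\;
  }{
    $x_{\ell+1}\gets\Explore(x_\ell)$\;
  }
}
\end{algorithm}

\begin{algorithm}[t]
\caption{Measuring Solutions and Searching a Neighborhood\label{alg:explore}}
\DontPrintSemicolon
\proc{$\Probe(y)$}{
  \Repeat{\textup{the coin shows heads}}{
    Play $y$ for one period and observe its cost $c$\;
    Toss a coin that shows heads with probability $(c/C_{\max}+\rho)/2$\;
  }
  $W\gets$ a sum of independent rate-one exponential variables, one for each toss\;
  \Return $-\log W-c_E$, where $c_E=0.577\ldots$ is Euler's constant\;
}
\proc{$\Explore(x)$}{
  Probe each $y\in\cN[x]$ once\;
  \For{$i=1,\dots,|\cN[x]|\,a^2$}{
    For each $y\in\cN[x]$, let $s_y$ count its probes in this call and let $V_y$ sum their values\;
    Probe a solution $y_i\in\cN[x]$ that minimizes the index $(V_y-a)/s_y$\;
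  }
  \Return $y_i$ for a uniformly random $i\in\{1,\dots,|\cN[x]|\,a^2\}$\;
}
\end{algorithm}

\begin{algorithm}[t]
\caption{Deciding When to Stop\label{alg:certify}}
\DontPrintSemicolon
\proc{$\Vote(x)$}{
  $y\gets\Explore(x)$\;
  $\widehat g\gets$ (average of $a^2$ new probes of $x$) $-$ (average of $a^2$ further probes of $y$)\;
  \Return $1$ if $\widehat g\le3\eta/8$, and $0$ otherwise\;
}
\proc{$\Certify(x)$}{
  \For{\textup{stage} $j=1,\dots,J$}{
    Call $\Vote(x)$ a total of $n_j:=32\cdot8^j$ times\;
    \If{\textup{the average of these votes is below} $q_j:=\frac12+2^{-j-1}$}{
      \Return reject\;
    }
  }
  \Return accept\;
}
\end{algorithm}

We call the resulting algorithm $\Alg$.
It does not use $\gamma$, and it accesses $\cX$ only by listing the neighbors of its current solution.

\begin{theorem}\label{thm:upper}
Let $T\ge1$, and suppose the instance admits $(1-\eta,\gamma)$-improving moves.
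Put $Q=\min\{\cost(x_1)/\opt,\ \eta^3T/M\}$, where the first ratio is read as $\infty$ if $\opt=0$.
Then
\begin{equation}\label{eq:refined}
\excess_\gamma(\Alg,\cD,T)=O\!\left(\frac{MC_{\max}}{\eta^3}\log(1+Q)+\frac{MC_{\max}}{\eta}\log\Big(1+\frac{\eta^2T}{M}\Big)\right).
\end{equation}
In particular,
\begin{equation}\label{eq:minimax}
\regret_\gamma(\Alg,\cD,T)\le\excess_\gamma(\Alg,\cD,T)=O\!\left(\frac{MC_{\max}}{\eta^3}\log\Big(1+\frac{\eta^3T}{M}\Big)\right).
\end{equation}
\end{theorem}

\subsection{Analysis}

We rescale so that $C_{\max}=1$.
If $T\le M/\eta^3$, then $Q=\eta^3T/M\le1$ and $M\eta^{-3}\log(1+Q)\ge T\log2$, so the theorem holds for any algorithm.
We therefore assume $T>M/\eta^3$.
In this case
\begin{equation}\label{eq:params}
\rho=\frac{M}{\eta^3T}<1,\qquad Q\ge1,\qquad \Lambda\ge\log3>1,\qquad 8^J\le8\Lambda.
\end{equation}
Define
\[
p(y)=\frac{\cost(y)+\rho}{2}\in(0,1),\qquad f(y)=\log p(y).
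\]
Our first lemma says that a probe is a noisy evaluation of $f$.

\begin{lemma}\label{lem:probe}
Conditioned on everything that precedes it, $\Probe(y)$ lasts $1/p(y)$ periods in expectation and returns $f(y)+\xi$.
The law of $\xi$ is always the same.
It has mean $0$ and variance $\pi^2/6$, and $\E e^{\lambda\xi}\le e^{2\lambda^2}$ for $|\lambda|\le1/2$.
Moreover, a sum $S_s$ of $s$ independent copies of $\xi$ satisfies, for $u>0$,
\begin{equation}\label{eq:tail}
\Pr[S_s\le-su]\le\exp\big(-s\min\{u^2/8,\,u/4\}\big).
\end{equation}
\end{lemma}

\begin{proof}
The tosses are independent and each shows heads with probability $p=p(y)$, so their number is geometric with mean $1/p$.
For $z\ge0$,
\[
\E e^{-zW}=\sum_{i\ge1}p(1-p)^{i-1}(1+z)^{-i}=\frac{p}{p+z}.
\]
Thus $pW$ is exponential with rate one, and the probe returns $f(y)+\xi$ with $\xi=-\log(pW)-c_E$.
For $|\lambda|<1$, the Taylor series of the log-gamma function gives
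\[
\log\E e^{\lambda\xi}=\log\Gamma(1-\lambda)-c_E\lambda=\sum_{i\ge2}\frac{\zeta(i)}{i}\lambda^i.
\]
Hence $\xi$ has mean $0$ and variance $\zeta(2)=\pi^2/6$.
For $|\lambda|\le1/2$ the series is at most $\frac{\zeta(2)}{2}\cdot\frac{\lambda^2}{1-|\lambda|}\le2\lambda^2$.
Finally, with $\lambda=\min\{u/4,1/2\}$, Markov's inequality gives $\Pr[S_s\le-su]\le e^{s(2\lambda^2-\lambda u)}\le e^{-s\lambda u/2}$, which is \eqref{eq:tail}.
\end{proof}

\subsubsection{Charging Regret to Probes}

For the analysis we let the algorithm run past period $T$, if necessary, until it commits.
Its first $T$ periods are unchanged, and no subroutine is interrupted.
For $x\in\cX$ and $y\in\cN[x]$, let
\[
\Delta_x(y)=f(y)-\min_{y'\in\cN[x]}f(y'),\qquad g(x)=\Delta_x(x).
\]
Thus $g(x)\ge0$ is the largest decrease in $f$ that one move from $x$ can achieve.

\begin{definition}
Let $\tau=\max\{\gamma\,\opt,\rho\}$.
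A solution $x$ is \emph{high} if $\cost(x)>\tau$ and \emph{low} otherwise.
It is \emph{flat} if $g(x)\le\eta/4$.
The \emph{price} of a probe of $y$ is $\price(y)=(\cost(y)-\tau)^+/p(y)$, and the price of a subroutine call is the total price of its probes.
\end{definition}

\begin{lemma}\label{lem:price}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $x$ is high, then $g(x)\ge\eta/2$.
\item Every probe has price at most $2$. If $x$ is low, then $\price(x)=0$ and $\price(y)\le2\Delta_x(y)$ for all $y\in\cN[x]$.
\item $\excess_\gamma(\Alg,\cD,T)\le\rho T+\E[\text{total price of all probes}]+T\Pr[\text{commit to a high solution}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a): A high $x$ has a neighbor $y$ with $\cost(y)\le(1-\eta)\cost(x)$.
Since $\cost(x)>\rho$, we have $\cost(x)\ge p(x)$.
Therefore $p(y)\le p(x)-\eta\,\cost(x)/2\le(1-\eta/2)p(x)$, and so $f(x)-f(y)\ge\eta/2$.

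Part (b): The first claim holds because $\cost(y)\le2p(y)$.
If $x$ is low, then by $1-e^{-u}\le u$,
\[
\price(y)\le\frac{(\cost(y)-\cost(x))^+}{p(y)}=2\Big(1-\frac{p(x)}{p(y)}\Big)^+\le2\big(f(y)-f(x)\big)^+.
\]
This is $0$ for $y=x$, and it is at most $2\Delta_x(y)$ for every $y\in\cN[x]$.

Part (c): We have $(\cost(y)-\gamma\,\opt)^+\le\rho+(\cost(y)-\tau)^+$ for every $y$.
Whether the $i$th probe takes place, and on which solution, is decided before it starts.
By Lemma~\ref{lem:probe}, the sum of $(\cost(X_t)-\tau)^+$ over its periods has conditional expectation equal to its price.
All terms are nonnegative, so we may sum over $i$ and include periods after $T$.
The periods up to $T$ that follow the commitment contribute $0$ if the committed solution is low, and at most $T$ otherwise.
\end{proof}

\subsubsection{Analysis of the \texttt{Explore} Subroutine}

We next show that \Explore{} returns a nearly best member of $\cN[x]$ on average.
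The bound does not depend on how expensive the worst neighbor is.

\begin{lemma}\label{lem:explore}
The output $Y$ of $\Explore(x)$ satisfies $\E\Delta_x(Y)\le64/a$.
The price of the call is always $O(Ma^2)$.
If $x$ is low, its expected price is $O(Ma)$.
\end{lemma}

\begin{proof}
Write $m=|\cN[x]|\le2M$ and $\Delta=\Delta_x$, and fix $y^*\in\cN[x]$ with $\Delta(y^*)=0$.
By Lemma~\ref{lem:probe} we may draw in advance, for each $y$, an independent sequence of copies of $\xi$ to serve as the noise in its successive probes.
Let $S_{y,s}$ be the sum of the first $s$ of these.
After $s$ probes, the index of $y$ equals $f(y)+(S_{y,s}-a)/s$.

The index of $y^*$ never exceeds $f(y^*)+D$, where $D=\sup_{s\ge1}\big((S_{y^*,s}-a)/s\big)^+$.
For $u\in(0,1]$, the process $\exp\big(\frac u2(S_{y^*,s}-us)\big)$ is a supermartingale by Lemma~\ref{lem:probe}.
The event $D>u$ requires $S_{y^*,s}-us>a$ for some $s$, so Ville's inequality gives $\Pr[D>u]\le e^{-au/2}$.
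For $u>1$, the event $D>u$ requires $S_{y^*,s}-s>a+u-1$ for some $s\ge1$, and the supermartingale with parameter $1$ gives $\Pr[D>u]\le e^{-(a+u-1)/2}$.
Integrating,
\[
\E D\le\frac2a+2e^{-a/2}\le\frac4a.
\]

For $y$ with $\Delta(y)>0$, let $\kappa_y$ be the number of $s\ge1$ with $S_{y,s}-a\le-s\Delta(y)/2$.
When $s\ge4a/\Delta(y)$, this inequality implies $S_{y,s}\le-s\Delta(y)/4$.
By \eqref{eq:tail} and $\sum_{s\ge1}e^{-cs}\le1/c$,
\[
\E\kappa_y\le\frac{4a}{\Delta(y)}+\frac{128}{\Delta(y)^2}+\frac{16}{\Delta(y)}.
\]
In particular, if $\Delta(y)>4/a$ then $\Delta(y)\,\E\kappa_y\le4a+32a+16\le52a$.

Suppose that $\Delta(y)>2D$ and that the loop selects $y$ when it has been probed $s$ times.
Its index is then at most $f(y^*)+D<f(y)-\Delta(y)/2$, so $s$ is counted by $\kappa_y$.
The loop therefore selects such a $y$ at most $\kappa_y$ times.
It follows that
\begin{equation}\label{eq:gaps}
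\E\sum_{i=1}^{ma^2}\Delta(y_i)\le ma^2\Big(2\,\E D+\frac4a\Big)+\sum_{y:\,\Delta(y)>4/a}\Delta(y)\,\E\kappa_y\le12ma+52ma=64ma.
\end{equation}
Dividing by $ma^2$ proves the first claim.
The call makes $m+ma^2$ probes, each of price at most $2$, which proves the second.
If $x$ is low, then Lemma~\ref{lem:price}(b) and \eqref{eq:gaps} bound the expected price by $2m+128ma=O(Ma)$.
\end{proof}

\subsubsection{Analysis of the \texttt{Certify} Subroutine}

We begin with a single vote.
Let $\nu(x)$ be the probability that $\Vote(x)$ returns $1$.

\begin{lemma}\label{lem:vote}
If $x$ is high then $\nu(x)\le1/8$, and if $x$ is flat then $\nu(x)\ge7/8$.
The price of $\Vote(x)$ is always $O(Ma^2)$.
If $x$ is low, its expected price is $O(Ma)$.
\end{lemma}

\begin{proof}
Let $Y$ be the solution returned by \Explore{}.
Given $Y$, the estimate $\widehat g$ has mean $f(x)-f(Y)=g(x)-\Delta_x(Y)$ and variance $\pi^2/(3a^2)\le4/a^2$.
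Lemma~\ref{lem:explore} then gives $\E|\widehat g-g(x)|\le66/a$, and hence
\[
\Pr\big[|\widehat g-g(x)|\ge\eta/8\big]\le\frac{528}{a\eta}\le\frac18.
\]
High solutions have $g(x)\ge\eta/2$ and flat solutions have $g(x)\le\eta/4$.
Both are at distance at least $\eta/8$ from the threshold $3\eta/8$, which proves the bounds on $\nu(x)$.

Beyond the call to \Explore{}, a vote makes $2a^2$ probes, of total price at most $4a^2$.
If $x$ is low, their expected price is at most $a^2\cdot2\,\E\Delta_x(Y)\le128a$ by Lemma~\ref{lem:price}(b).
Adding the bounds of Lemma~\ref{lem:explore} finishes the proof.
\end{proof}

Let $\acc(x)$ be the probability that $\Certify(x)$ accepts.
Part (c) of the next lemma covers every solution, including those that are neither high nor flat and whose votes may have any bias.

\begin{lemma}\label{lem:certify}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $x$ is high, then $\acc(x)\le M/(\eta^2T)$.
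\item If $x$ is flat, then $\acc(x)\ge1/2$.
\item For every $x$, the expected price of $\Certify(x)$ is $O\big(Ma^2+Ma\Lambda\cdot\acc(x)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The votes are independent Bernoulli variables with mean $\nu=\nu(x)$.
For $j\ge0$ put $w_j=\frac12+3\cdot2^{-j-3}$.
This sequence decreases from $w_0=7/8$ toward $1/2$, and for $j\ge1$ we have $q_j-w_j=2^{-j-3}$ and $w_{j-1}-q_j=2^{-j-2}$.
By Hoeffding's inequality, conditioned on reaching stage $j$,
\begin{align}
\nu\le w_j&\implies\Pr[\text{stage $j$ is passed}]\le\exp(-2n_j4^{-j-3})=\exp(-2^j),\label{eq:pass}\\
\nu\ge w_{j-1}&\implies\Pr[\text{stage $j$ rejects}]\le\exp(-2n_j4^{-j-2})=\exp(-2^{j+2}).\label{eq:fail}
\end{align}
Call stage $j\in\{1,\dots,J\}$ \emph{early} if $\nu<w_{j-1}$ and \emph{late} otherwise.
This classification depends only on $x$, and all early stages precede all late ones.
Since $\sum_{j\ge1}\exp(-2^{j+2})<1/2$, inequality \eqref{eq:fail} shows that a call that reaches its first late stage goes on to accept with probability at least $1/2$.
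Hence
\begin{equation}\label{eq:late}
\Pr[\text{a late stage is reached}]\le2\,\acc(x).
\end{equation}

Part (a): Here $q_J-\nu\ge3/8$ by Lemma~\ref{lem:vote}.
So stage $J$ is passed with probability at most $\exp(-2n_J\cdot9/64)=\exp(-9\cdot8^J)\le e^{-\Lambda}\le M/(\eta^2T)$.

Part (b): Here $\nu\ge w_0$, so stage $1$ is late and \eqref{eq:late} gives the claim.

Part (c): If stage $j\ge2$ is early, then by \eqref{eq:pass} applied to stage $j-1$, it is reached with probability at most $\exp(-2^{j-1})$.
The expected number of votes in early stages is therefore at most
\[
n_1+\sum_{j\ge2}32\cdot8^j\exp(-2^{j-1})=O(1),
\]
and their expected price is $O(Ma^2)$.
A late stage exists only if $\nu>1/2$, and then $x$ is low by Lemma~\ref{lem:vote}.
The votes of a stage are independent of the event that it is reached, and each has expected price $O(Ma)$.
Since $\sum_{j\le J}n_j=O(\Lambda)$ by \eqref{eq:params}, inequality \eqref{eq:late} bounds the expected price of the late stages by $O(Ma\Lambda\cdot\acc(x))$.
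\end{proof}

\subsubsection{Bounding the Number of Phases}

Let $L$ be the phase in which the algorithm commits, with $L=\infty$ if it never does.
In every phase, either $f$ falls in expectation or the algorithm stops with constant probability.
One potential function handles both cases.

\begin{lemma}\label{lem:phases}
$\E L\le8+8\eta^{-1}\log(1+Q)$.
\end{lemma}

\begin{proof}
Let $\phi(x)=f(x)-\min_{y\in\cX}f(y)$, so that $\phi(x)\ge g(x)\ge0$.
Define $\Phi_\ell=\phi(x_\ell)+\eta$ if $L\ge\ell$, and $\Phi_\ell=0$ otherwise.
Condition on the history up to the start of phase $\ell\le L$, and write $x=x_\ell$.
The call to \Explore{} that produces $x_{\ell+1}$ uses fresh probes, and $64/a\le\eta/8$.
Lemma~\ref{lem:explore} therefore bounds the conditional expectation of $\Phi_{\ell+1}$ by
\[
\big(1-\acc(x)\big)\Big(\phi(x)-g(x)+\frac{9\eta}{8}\Big).
\]
If $x$ is not flat, then $g(x)>\eta/4$ and this is at most $\phi(x)+7\eta/8$.
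If $x$ is flat, then $\acc(x)\ge1/2$ and it is at most $\phi(x)/2+9\eta/16$.
In both cases it is at most $\Phi_\ell-\eta/8$.
Thus $\E\Phi_{\ell+1}\le\E\Phi_\ell-\frac\eta8\Pr[L\ge\ell]$.
Summing over $\ell$ and using $\Phi_\ell\ge0$ gives $\E L\le8+8\phi(x_1)/\eta$.
Finally,
\[
\phi(x_1)=\log\frac{\cost(x_1)+\rho}{\opt+\rho}\le\log\Big(1+\frac{\cost(x_1)}{\opt+\rho}\Big)\le\log(1+Q),
\]
because $\cost(x_1)\le1$ and $1/\rho=\eta^3T/M$.
\end{proof}

\subsubsection{Final Regret Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We bound the three terms in Lemma~\ref{lem:price}(c).
The first is $\rho T=M/\eta^3$.

By Lemmas~\ref{lem:explore} and~\ref{lem:certify}(c), a phase that starts at $x$ has expected price $O(Ma^2+Ma\Lambda\cdot\acc(x))$.
The algorithm commits at most once, so
\[
\E\sum_{\ell=1}^{L}\acc(x_\ell)=\sum_{\ell\ge1}\Pr[L=\ell]\le1.
\]
The expected total price is therefore $O(Ma^2\,\E L+Ma\Lambda)$.

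By Lemma~\ref{lem:certify}(a), the probability of committing to a high solution is at most $\sum_\ell\Pr[L\ge\ell]\cdot M/(\eta^2T)$.
So the third term is at most $M\eta^{-2}\,\E L$.

Using $a=O(1/\eta)$, Lemma~\ref{lem:phases} and $Q\ge1$, we conclude that
\[
\excess_\gamma(\Alg,\cD,T)=O\Big(\frac{M}{\eta^3}+\frac{M}{\eta^2}\,\E L+\frac{M\Lambda}{\eta}\Big)=O\Big(\frac{M}{\eta^3}\log(1+Q)+\frac{M\Lambda}{\eta}\Big),
\]
which is \eqref{eq:refined}.
To deduce \eqref{eq:minimax}, note that $Q\le\eta^3T/M$, and that $\eta\Lambda\le\log(1+\eta^3T/M)$ by concavity of the logarithm.
\end{proof}

\subsection{Unknown Improvement Factor}

A bound on the excess remains valid if the algorithm is stopped early.
This lets us search for the right value of $\eta$.

\begin{corollary}\label{cor:unknown}
For every $\theta\in(0,1]$ there is an algorithm $\cA$, which is given neither $\eta$ nor $\gamma$, such that
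\[
\regret_{(1+\theta)\gamma}(\cA,\cD,T)=O\!\left(\frac{MC_{\max}\log(2T)}{\theta\,\eta^3}\right)
\]
for every pair $(\eta,\gamma)$ for which the instance admits $(1-\eta,\gamma)$-improving moves.
\end{corollary}

\begin{proof}
Take $C_{\max}=1$.
Choose a constant $c_0\ge1$ so that the bound in \eqref{eq:minimax} is at most $c_0M\eta^{-3}\log(2T)$, and put $R_i=c_0M8^i\log(2T)$.
In epoch $i=1,2,\dots$ we run a new copy of $\Alg$ with parameter $2^{-i}$ and horizon $T$.
The epoch ends once the costs observed in it add up to at least $16R_i/\theta$.
Let $T_i$ and $U_i$ be the length and the observed cost of epoch $i$, counting only periods up to $T$, and let $U=\sum_iU_i$.

Let $i_0$ be the least $i$ with $2^{-i}\le\eta$.
Since $U_i\le16R_i/\theta+1$, the first $i_0$ epochs cost $O(R_{i_0}/\theta)$ in total.
For $i>i_0$ the instance admits $(1-2^{-i},\gamma)$-improving moves, so Theorem~\ref{thm:upper} gives
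\[
\E U_i\le\gamma\,\opt\cdot\E T_i+R_i\Pr[T_i>0]\le\gamma\,\opt\cdot\E T_i+\frac\theta2\,\E U_{i-1}.
\]
The last step holds because $T_i>0$ implies $U_{i-1}\ge16R_{i-1}/\theta=2R_i/\theta$.
Summing over the epochs yields $(1-\theta/2)\,\E U\le\gamma T\,\opt+O(R_{i_0}/\theta)$.
The claim follows from $(1-\theta/2)^{-1}\le1+\theta$ and $8^{i_0}\le8/\eta^3$.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

In this section the algorithm may be randomized, is told $\cX$, $\cN$ and all parameters, and may play any solution in any period.
All costs are Bernoulli variables, so $C_{\max}=1$.
Other values of $C_{\max}$ follow by scaling.

\begin{theorem}\label{thm:lower}
Let $M\ge3$, $\eta\in(0,1/2]$, $\gamma\ge1$, $T\ge1$ and $\omega\in(0,e^{-8}]$.
For every algorithm $\cA$ there is an instance with neighborhoods of size at most $M$, with $(1-\eta,\gamma)$-improving moves and with $\omega\le\gamma\,\opt\le2\omega$, on which
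\[
\regret_\gamma(\cA,\cD,T)=\Omega\!\left(\min\Big\{\frac{M}{\eta^3},\,\omega T\Big\}\log\frac1\omega+\frac M\eta\log\Big(1+\frac{\omega\eta^2T}{M}\Big)\right).
\]
\end{theorem}

Before proving the theorem, we check that it matches Theorem~\ref{thm:upper}.

\begin{corollary}\label{cor:tight}
Let $M\ge3$, $\eta\in(0,1/2]$, $\gamma\ge1$ and $T\ge1$.
Consider all instances with costs in $[0,1]$, neighborhoods of size at most $M$ and $(1-\eta,\gamma)$-improving moves.
\begin{enumerate}[label=(\alph*)]
\item The minimax $\gamma$-regret over these instances is $\Theta\big(M\eta^{-3}\log(1+\eta^3T/M)\big)$.
\item Let $\gamma=1$, $\omega\in(0,e^{-8}]$ and $T\ge M/(\omega\eta^3)$. The minimax regret over those instances with $\opt\ge\omega$ is $\Theta\big(M\eta^{-3}\log(1/\omega)+M\eta^{-1}\log(1+\eta^2T/M)\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are \eqref{eq:minimax}, and \eqref{eq:refined} with $Q\le1/\omega$.
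For the lower bound in (a), put $z=\eta^3T/M$ and $\omega=e^{-8}\min\{1,1/z\}$.
The first term in Theorem~\ref{thm:lower} is then
\[
e^{-8}\frac{M}{\eta^3}\min\{z,1\}\log\big(e^8\max\{z,1\}\big)\ge e^{-8}\frac{M}{\eta^3}\log(1+z).
\]
For the lower bound in (b), apply $\log(1+u)\le\log(1/\omega)+\log(1+\omega u)$ with $u=\eta^2T/M$.
\end{proof}

We prove the two terms of Theorem~\ref{thm:lower} separately for $\gamma=1$ and then pass to general $\gamma$.
Let $h=\log(1/\beta)$.
Since $\eta\le1/2$, we have $h\le\log2$ and $h\le\sqrt2\,\eta$.
Writing $\kl$ for the divergence between Bernoulli laws, we will use
\begin{equation}\label{eq:kl}
\kl(\mu,\mu e^{-z})\le\mu z^2\qquad\text{for }0<\mu\le1/2\text{ and }z\ge0.
\end{equation}
Indeed, the left side vanishes at $z=0$, and its derivative in $z$ is $\mu(1-e^{-z})/(1-\mu e^{-z})\le2\mu z$.

\subsection{The Regret of Descending}

Let $b=M-1$ and $K=\lfloor\log(1/(2\omega))/(4h)\rfloor$.
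Then
\begin{equation}\label{eq:K}
\omega e^{4Kh}\le\frac12\qquad\text{and}\qquad Kh\ge\frac14\log\frac1\omega-1\ge\frac18\log\frac1\omega\ge1.
\end{equation}
Let $\cX$ be the complete $b$-ary tree of depth $2K$, whose vertices are the words of length at most $2K$ over $\{1,\dots,b\}$.
The neighbors of a vertex are its parent and its children.
Let $\cT_u$ be the subtree rooted at $u$, and let $\lcp(x,u)$ be the length of the longest common prefix of $x$ and $u$.
Each word $u$ defines an instance with mean costs
\[
\mu_u(x)=\omega\exp\Big(h\big(2K+|x|-2\,\lcp(x,u)\big)\Big).
\]
Since $\lcp(x,u)\le\min\{|x|,|u|\}$, we have
\begin{equation}\label{eq:range}
\omega e^{h(2K-|u|)}\le\mu_u(x)\le\frac12\qquad\text{for all }x.
\end{equation}
For a leaf $v$, the quantity $2K+|x|-2\,\lcp(x,v)$ is the distance from $x$ to $v$.
Each step toward $v$ thus multiplies the cost by $\beta$.
So $\mu_v$ admits $(\beta,1)$-improving moves and has $\opt=\omega$.
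The instances $\mu_u$ for internal vertices $u$ serve only for comparison.

\begin{lemma}\label{lem:tree}
For every algorithm there is a leaf $v$ such that its regret on $\mu_v$ is $\Omega\big(\min\{M/\eta^3,\omega T\}\log(1/\omega)\big)$.
\end{lemma}

\begin{proof}
Let $P_u$ and $\E_u$ refer to a run of $T$ periods on $\mu_u$, and put $B=\min\{1/(192h^2),\,\omega T\}$.

\emph{Step 1: the order in which subtrees are examined.}
Fix a word $u$ with $|u|<K$.
For $i\in\{1,\dots,b\}$, let $\sigma_i$ be the first period $t\le T$ with
\[
\sum_{s\le t}\mu_u(X_s)\,\bfo\{X_s\in\cT_{ui}\}\ge B,
\]
and let $\sigma_i=\infty$ if there is none.
We say that the child $ui$ is \emph{saturated} in period $\sigma_i$ when $\sigma_i<\infty$.
No two children of $u$ are saturated in the same period.
Let $\cE_{ui}$ be the event that $ui$ is saturated and that fewer than $\lfloor b/2\rfloor$ of its siblings are saturated before it.
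At most $\lfloor b/2\rfloor$ of these $b$ events can occur together, so
\begin{equation}\label{eq:half}
\frac1b\sum_{i=1}^bP_u(\cE_{ui})\le\frac12.
\end{equation}

\emph{Step 2: change of measure.}
Fix $i$ and a leaf $v\in\cT_{ui}$, and put $k(x,v)=(\lcp(x,v)-|u|)^+$.
Then $\mu_v(x)=\mu_u(x)e^{-2hk(x,v)}$, and $k(x,v)=0$ for $x\notin\cT_{ui}$.
Truncate the history just after $X_{\sigma_i}$ is chosen and before its cost is seen, keeping the whole history if $\sigma_i=\infty$.
The truncated history determines whether $\cE_{ui}$ occurs, and $X_1,\dots,X_t$ determine whether $t<\sigma_i$.
By the chain rule and \eqref{eq:kl}, the divergence of its law under $P_u$ from its law under $P_v$ is
\[
\E_u\sum_{t\le T,\ t<\sigma_i}\kl\big(\mu_u(X_t),\mu_v(X_t)\big)\le4h^2\,\E_u\sum_{t\le T,\ t<\sigma_i}\mu_u(X_t)\,k(X_t,v)^2.
\]
Now let $v$ be a uniformly random leaf of $\cT_{ui}$.
Neither $P_u$ nor $\sigma_i$ depends on $v$.
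For fixed $x\in\cT_{ui}$ and $j\ge1$, the probability that $k(x,v)\ge j$ is at most $b^{-(j-1)}\le2^{-(j-1)}$.
So $k(x,v)^2$ has mean at most $\sum_{j\ge1}(2j-1)2^{-(j-1)}=6$.
By the definition of $\sigma_i$, the average divergence is at most $24h^2B\le1/8$.
Pinsker's and Jensen's inequalities now show that the average of $P_v(\cE_{ui})$ is at most $P_u(\cE_{ui})+1/4$.

From here on $v$ is a uniformly random leaf of the whole tree, and the algorithm runs on $\mu_v$.
Let $v^j$ be the prefix of $v$ of length $j$, and for $1\le j\le K$ let $\cF_j$ be the event that $\cE_{v^j}$ fails.
Conditioning on $v^{j-1}=u$, averaging the last bound over $i$ and using \eqref{eq:half}, we obtain
\begin{equation}\label{eq:quarter}
\Pr[\cF_j]\ge1/4\qquad\text{for }1\le j\le K.
\end{equation}

\emph{Step 3: adding up the levels.}
Let $G=\sum_{t\le T}(\mu_v(X_t)-\omega)$, a sum of nonnegative terms.
Fix $j\le K$ and put $u=v^{j-1}$.
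By \eqref{eq:K} and \eqref{eq:range}, $\mu_u\ge\omega e^{Kh}\ge2\omega$ everywhere.
Outside $\cT_{v^j}$ we have $\mu_v=\mu_u$, so a period with $X_t\notin\cT_{v^j}$ contributes at least $\mu_u(X_t)/2$ to $G$.
If $\cF_j$ occurs, one of two cases holds.
\begin{description}
\item[Case 1: $v^j$ is never saturated.]
The sum of $\mu_u(X_t)$ over periods with $X_t\notin\cT_{v^j}$ is then at least $T\omega e^{Kh}-B\ge T\omega(e^{Kh}-1)\ge T\omega Kh$.
Hence $G\ge K\cdot\omega Th/2$.
\item[Case 2: at least $\lfloor b/2\rfloor$ siblings of $v^j$ are saturated.]
The periods spent in the subtrees of these siblings contribute at least $B\lfloor b/2\rfloor/2$ to $G$.
\end{description}
The subtrees in Case 2 leave the path to $v$ at depth $j$, so they are disjoint for different $j$.
Whether or not Case 1 holds for some $j$, we therefore have
\[
G\ge\frac12\min\big\{\omega Th,\ B\lfloor b/2\rfloor\big\}\sum_{j=1}^K\bfo\{\cF_j\}.
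\]
For $M\ge3$ we have $\lfloor b/2\rfloor\ge\max\{1,M/4\}$, and also $h<1$.
Taking expectations and using \eqref{eq:quarter},
\[
\E G\ge\frac{Kh}{8}\min\Big\{\omega T,\ \frac{M}{768h^3}\Big\}.
\]
The left side is the regret averaged over the leaves.
The lemma follows from \eqref{eq:K} and $h\le\sqrt2\,\eta$.
\end{proof}

\subsection{The Regret of Stopping}

For the second term, let $\cX=\{0,1,\dots,M\}$, with every two solutions adjacent.
In instance $0$, solution $0$ has mean cost $\omega/\beta$ and all others have mean cost $\omega/\beta^2$.
Instance $i\in\{1,\dots,M\}$ is the same, except that solution $i$ has mean cost $\omega$.
Each of these instances admits $(\beta,1)$-improving moves, has $\omega\le\opt\le2\omega$, and has all means at most $4\omega\le1/2$.

\begin{lemma}\label{lem:clique}
Every algorithm has regret at least $\frac{M}{64\eta}\log(1+\omega\eta^2T/M)$ on one of these instances.
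\end{lemma}

\begin{proof}
Let $P_i$ and $\E_i$ refer to instance $i$, let $R$ be the largest of the $M+1$ regrets, and let $N_i$ count the plays of solution $i$.
In every instance, each suboptimal play adds at least $\omega\eta$ to the regret.
Hence some $i\ge1$ has $\E_0N_i\le R/(M\omega\eta)$.
By the chain rule and \eqref{eq:kl},
\[
\KL(P_0\|P_i)=\E_0[N_i]\,\kl(\omega/\beta^2,\omega)\le\frac{R}{M\omega\eta}\cdot4\omega\cdot4h^2\le\frac{32\eta R}{M}=:z.
\]
Adding the regrets on instances $0$ and $i$ and applying the Bretagnolle--Huber inequality,
\[
2R\ge\frac{\omega\eta T}{2}\Big(P_0(N_i>T/2)+P_i(N_i\le T/2)\Big)\ge\frac{\omega\eta T}{4}e^{-z}.
\]
Thus $ze^z\ge\omega\eta^2T/M$.
Since $e^{2z}\ge1+ze^z$, we get $z\ge\frac12\log(1+\omega\eta^2T/M)$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Of the two families in Lemmas~\ref{lem:tree} and~\ref{lem:clique}, take the one with the larger lower bound, and call that bound $R>0$.
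It has the order claimed in the theorem.
The instances $\mu$ in this family share one pair $(\cX,\cN)$, have means at most $1/2$, and satisfy $\omega\le\min\mu\le2\omega$.

To handle general $\gamma$, we hide a better solution among many decoys.
Fix $x_0\in\cX$ and add $N\ge2T^2/R$ new solutions, each with $x_0$ as its only neighbor.
In the instance $(\mu,\varnothing)$, every new solution costs $1$.
For a new solution $y$, the instance $(\mu,y)$ is the same except that $y$ has mean cost $(\min\mu)/\gamma$.
Then $(\mu,y)$ has $\gamma\,\opt=\min\mu$.
It admits $(\beta,\gamma)$-improving moves: the old solutions keep their moves, $y$ is optimal, and any other new solution can move to $x_0$, whose cost is at most $1/2\le\beta$.

An algorithm $\cA$ for the enlarged problem yields one for $\cX$.
Whenever $\cA$ asks for a new solution, we play $x_0$ and report cost $1$.
This simulates $\cA$ on $(\mu,\varnothing)$ at no greater cost.
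So for some $\mu$, the expected total cost of $\cA$ on $(\mu,\varnothing)$ is at least $T\min\mu+R$.
In that run, some new solution $y$ is ever played with probability at most $T/N$.
The runs on $(\mu,\varnothing)$ and $(\mu,y)$ can be coupled to agree until $y$ is first played, so their expected total costs differ by at most $T^2/N\le R/2$.
The $\gamma$-regret of $\cA$ on $(\mu,y)$ is therefore at least $R/2$.
\end{proof}

\section{Applications}\label{sec:applications}

We return to the three problems studied in~\cite{BDL26}, and assume $T\ge2$.
In each of them the learner observes only the total cost of the solution it plays.

\subsection{Completion Time Scheduling}

There are $n\ge2$ jobs, with random and possibly correlated sizes in $[0,1]$.
A solution is an order in which to process them on one machine, and its cost is the sum of the completion times.
Two orders are neighbors if they differ by exchanging two jobs.
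This neighborhood is shown in~\cite{BDL26} to admit $(1-\epsilon/n^2,1+\epsilon)$-improving moves.
Keeping track of the distance between the exchanged jobs gains almost a factor of $n$.
Let $H_n=1+\frac12+\dots+\frac1n$.

\begin{lemma}\label{lem:swap}
For $\epsilon\in(0,1]$, the exchange neighborhood admits $(1-\epsilon/(2nH_n),\,1+\epsilon)$-improving moves.
\end{lemma}

\begin{proof}
Let $\pi$ be an order with $\cost(\pi)>(1+\epsilon)\opt$, and let $s_i$ be the mean size of the job in position $i$.
Then $\cost(\pi)=\sum_is_i+\sum_{i<j}s_i$.
Sorting the jobs by mean size minimizes the term of every pair at once, so, as in~\cite{LM22},
\[
\cost(\pi)-\opt=\sum_{i<j}(s_i-s_j)^+.
\]
Exchanging positions $i<j$ lowers the cost by $(j-i)(s_i-s_j)$.
Let $G$ be the largest such decrease, which is positive because $\pi$ is not optimal.
Then
\[
\frac\epsilon2\,\cost(\pi)\le\cost(\pi)-\opt\le\sum_{i<j}\frac{G}{j-i}\le nH_nG.\qedhere
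\]
\end{proof}

\begin{corollary}
For completion time scheduling and $\epsilon\in(0,1]$,
\[
\regret_{1+\epsilon}(\Alg,\cD,T)=O\!\left(\frac{n^7\log^4n}{\epsilon^3}+\frac{n^5\log n\,\log T}{\epsilon}\right).
\]
\end{corollary}

\begin{proof}
In any order, the size of each job is counted between $1$ and $n$ times.
So either all expected costs are zero or $Q\le\cost(x_1)/\opt\le n$.
Now use \eqref{eq:refined} with $M=C_{\max}=n^2$ and $\eta=\epsilon/(2nH_n)$.
\end{proof}

\subsection{Minimum Cost Matroid Bases}

Consider a matroid of rank $r\ge1$ on $n$ elements with random costs in $[0,1]$.
A solution is a base, its cost is the total cost of its elements, and two bases are neighbors if they differ by one exchange.

\begin{lemma}[{\cite[Section~4.2]{BDL26}}]
For $\epsilon\in(0,1)$, this neighborhood admits $(1-\epsilon/(2r),\,1+\epsilon)$-improving moves.
\end{lemma}

\begin{corollary}
For the minimum cost base problem and $\epsilon\in(0,1)$,
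\[
\regret_{1+\epsilon}(\Alg,\cD,T)=O\!\left(\frac{nr^5\log T}{\epsilon^3}\right).
\]
\end{corollary}

\begin{proof}
Use \eqref{eq:minimax} with $M=nr$, $C_{\max}=r$ and $\eta=\epsilon/(2r)$.
\end{proof}

\subsection{Uncertain \texorpdfstring{$k$}{k}-Median Clustering}

In each period, $n$ random points appear in a metric space of diameter $1$ with distance $d$.
A solution is a set $S$ of $k$ out of $m$ candidate centers, and its cost is the sum over the points $z$ of $d(z,S)=\min_{s\in S}d(z,s)$.
A move replaces one center.
We use the inequality behind the factor-$5$ guarantee of Arya et al.~\cite{AGKMMP04}, in the pointwise form given by the proof of Gupta and Tangwongsan~\cite{GT08}; see also~\cite[Section~9.2]{WS11}.

\begin{lemma}[\cite{AGKMMP04,GT08}]\label{lem:arya}
For any two sets $S,S^*$ of $k$ centers there are pairs $(s_1,o_1),\dots,(s_k,o_k)\in S\times S^*$ such that, with $S_i=(S\setminus\{s_i\})\cup\{o_i\}$, every point $z$ satisfies
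\[
\sum_{i=1}^k\big(d(z,S_i)-d(z,S)\big)\le5\,d(z,S^*)-d(z,S).
\]
\end{lemma}

\begin{corollary}
For uncertain $k$-median clustering and $\epsilon\in(0,1/2]$,
\[
\regret_{5/(1-\epsilon)}(\Alg,\cD,T)=O\!\left(\frac{nmk^4\log T}{\epsilon^3}\right).
\]
\end{corollary}

\begin{proof}
Let $S^*$ be optimal, and suppose that $\cost(S)>5\,\opt/(1-\epsilon)$.
Summing Lemma~\ref{lem:arya} over the $n$ points and taking expectations gives $\sum_i(\cost(S_i)-\cost(S))<-\epsilon\,\cost(S)$.
So some $S_i$ has $\cost(S_i)<(1-\epsilon/k)\cost(S)$.
This $S_i$ is cheaper than $S$, so it is not a subset of $S$ and is a genuine neighbor.
The problem thus admits $(1-\epsilon/k,\,5/(1-\epsilon))$-improving moves.
Now use \eqref{eq:minimax} with $M=km$ and $C_{\max}=n$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Knowledge of $T$ can be removed by the usual restarts with horizons $2^{2^i}$, $i=0,1,\dots$~\cite{BK18}.
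Run $i$ has excess $O(MC_{\max}\eta^{-3}2^i)$ even if it is cut short, and the last run has $2^i=O(\log(2T))$.
The total is $O(MC_{\max}\eta^{-3}\log(2T))$ for all $T$ at once.

Our optimality claims concern the class of all problems with improving moves, and individual problems can be easier.
In particular, the scheduling and matroid costs are linear, and small-loss algorithms for linear bandits~\cite{IHSY20} can have a better dependence on $n$ and $\epsilon$ than any bound that uses only Definition~\ref{def:moves}.
We have also made no attempt to optimize constants, and the value of $a$ would need tuning in practice.

Two questions remain open.
The first is whether the slack $\theta$ in Corollary~\ref{cor:unknown} can be removed, so that the minimax rate is attained without knowing $\eta$.
The second, raised in~\cite{BDL26}, is whether similar guarantees hold for local search guided by a potential other than the cost.
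Our drift argument needs only expected progress in each move, which may help, but our probes rely on the measured quantity being the one that is paid for.

\begin{thebibliography}{99}
\small

\bibitem{Ald83}
D.~Aldous.
Minimization algorithms and random walk on the $d$-cube.
\emph{Annals of Probability}, 11(2), 1983.

\bibitem{AGKMMP04}
V.~Arya, N.~Garg, R.~Khandekar, A.~Meyerson, K.~Munagala and V.~Pandit.
Local search heuristics for $k$-median and facility location problems.
\emph{SIAM Journal on Computing}, 33(3), 2004.

\bibitem{AB09}
J.-Y.~Audibert and S.~Bubeck.
Minimax policies for adversarial and stochastic bandits.
In \emph{COLT}, 2009.

\bibitem{ACF02}
P.~Auer, N.~Cesa-Bianchi and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47, 2002.

\bibitem{BDL26}
G.~Benad\`e, R.~Das and T.~Lavastida.
Offline local search for online stochastic bandits.
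arXiv:2604.09423, 2026.

\bibitem{BK18}
L.~Besson and E.~Kaufmann.
What doubling tricks can and can't do for multi-armed bandits.
arXiv:1803.06971, 2018.

\bibitem{BMS09}
S.~Bubeck, R.~Munos and G.~Stoltz.
Pure exploration in multi-armed bandits problems.
In \emph{ALT}, 2009.

\bibitem{BPR13}
S.~Bubeck, V.~Perchet and P.~Rigollet.
Bounded regret in stochastic multi-armed bandits.
In \emph{COLT}, 2013. arXiv:1302.1611.

\bibitem{CP14}
R.~Combes and A.~Prouti\`ere.
Unimodal bandits: Regret lower bounds and optimal algorithms.
In \emph{ICML}, 2014. arXiv:1405.5096.

\bibitem{CK15}
W.~Cowan and M.~N.~Katehakis.
Asymptotic behavior of minimal-exploration allocation policies: Almost sure, arbitrarily slow growing regret.
arXiv:1505.02865, 2015.

\bibitem{DKLR00}
P.~Dagum, R.~Karp, M.~Luby and S.~Ross.
An optimal algorithm for Monte Carlo estimation.
\emph{SIAM Journal on Computing}, 29(5), 2000.

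\bibitem{GT08}
A.~Gupta and K.~Tangwongsan.
Simpler analyses of local search algorithms for facility location.
arXiv:0809.2554, 2008.

\bibitem{Hub17}
M.~Huber.
A Bernoulli mean estimate with known relative error distribution.
\emph{Random Structures \& Algorithms}, 50(2), 2017. Earlier version: arXiv:1309.5413.

\bibitem{IHSY20}
S.~Ito, S.~Hirahara, T.~Soma and Y.~Yoshida.
Tight first- and second-order regret bounds for adversarial linear bandits.
In \emph{NeurIPS}, 2020.

\bibitem{KKL09}
S.~M.~Kakade, A.~T.~Kalai and K.~Ligett.
Playing games with approximation algorithms.
\emph{SIAM Journal on Computing}, 39(3), 2009.

\bibitem{LR85}
T.~L.~Lai and H.~Robbins.
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics}, 6(1), 1985.

\bibitem{LS20}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}.
Cambridge University Press, 2020.

\bibitem{LM22}
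A.~Lindermayr and N.~Megow.
Permutation predictions for non-clairvoyant scheduling.
In \emph{SPAA}, 2022.

\bibitem{LST18}
T.~Lykouris, K.~Sridharan and \'E.~Tardos.
Small-loss bounds for online learning with partial information.
In \emph{COLT}, 2018. arXiv:1711.03639.

\bibitem{NSARK19}
T.~Nguyen, A.~Shameli, Y.~Abbasi-Yadkori, A.~Rao and B.~Kveton.
Sample efficient graph-based optimization with noisy observations.
In \emph{AISTATS}, 2019. Updated version: arXiv:2006.02672.

\bibitem{NGWSB23}
R.~Niazadeh, N.~Golrezaei, J.~R.~Wang, F.~Susan and A.~Badanidiyuru.
Online learning via offline greedy algorithms: Applications in market design and optimization.
\emph{Management Science}, 69(7), 2023.

\bibitem{NNZAQ23}
G.~Nie, Y.~Y.~Nadew, Y.~Zhu, V.~Aggarwal and C.~J.~Quinn.
A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback.
In \emph{ICML}, 2023.

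\bibitem{QA26}
C.~J.~Quinn and V.~Aggarwal.
Approximation regret for combinatorial bandits via feasible linearizations.
arXiv:2612.26992, 2026.

\bibitem{SZZ22}
D.~Simchi-Levi, Z.~Zheng and F.~Zhu.
A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits.
arXiv:2206.02969, 2022.

\bibitem{WS11}
D.~P.~Williamson and D.~B.~Shmoys.
\emph{The Design of Approximation Algorithms}.
Cambridge University Press, 2011.

\bibitem{YM11}
J.~Y.~Yu and S.~Mannor.
Unimodal bandits.
In \emph{ICML}, 2011.

\end{thebibliography}

\end{document}
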